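\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Assumptions}[Theorem]{Assumptions}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sm}{S_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\textbf{\textup{(H)}}}

\title{Can Unpredictable Production Empty a Battery?\\
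\large The Capacity Constraint in the Mean-Field Storage Problem with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when martingale fluctuations of production can empty a battery in the mean-field storage game of \cite{ABM,MMS}. Costs are strongly convex in the charging rate, marginal costs and prices are Lipschitz, and the marginal holding cost is nonpositive at zero. For $C^1$ marginal costs and a nonconstant $C^1$ price function, we prove that no such production empties a charged battery before the horizon if and only if the price function is convex and the marginal cost of charging at rate $a$ under production $q$ is $\psi(a)-Kq$ with $\psi$ concave. Under this condition, productions with bounded drift lead to an explicit almost sure lower bound on the charge, independent of volatility and jumps. As an application, we solve the constrained mean-field forward-backward SDE of the linear-quadratic model.
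\end{abstract}

\section{Introduction}

\paragraph{Storage games and forward-backward SDEs with jumps}
This paper concerns the capacity constraint in a power grid with many small batteries. Alasseur, Ben Tahar and Matoussi \cite{ABM} described such a grid by an extended mean field game. Each node has a random net production $Q$ and a battery level $S$, and the nodes interact through the spot price. Manai, Matoussi and Salhi \cite{MMS} added jumps in order to model unpredictable production, and studied fully coupled mean-field forward-backward SDEs (FBSDEs) with jumps. Feng and Garry \cite{FG} have since proved a general well-posedness theorem for such systems with monotone Lipschitz coefficients.

The $N$-node model of \cite{MMS} contains the constraint $0\le S_t\le \Sm$, but its mean-field version, its FBSDE and its explicit solution do not. The constraint is also left out in \cite[Remark 2.2]{ABM}. It is replaced by quadratic penalties in the later equilibrium models of Dumitrescu, Silvente and Tankov \cite{DST} and of Hu, Ludkovski and Zhang \cite{HLZ}.

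\paragraph{Stock constraints}
For a single store, Cruise, Flatley, Gibbens and Zachary \cite{CFGZ} developed a Lagrangian theory in discrete time. Abi Jaber, De Carvalho and Pham \cite{ADP} treat battery constraints in continuous time through stochastic Lagrange multipliers. In general, multipliers of almost sure state constraints may be singular \cite{GW}.

Whether a stock constraint is ever active is a classical question in the theory of saving. For one agent, the key notion is prudence, that is, convexity of the marginal utility \cite{Leland,Kimball}. In stationary equilibria, Huggett and Ospina \cite{HO} showed that aggregate precautionary saving occurs exactly when the constraint binds for some agents. Closest to our question, Kuhn \cite{Kuhn} constructed equilibria with permanent income shocks in which borrowing constraints never bind. Precautionary behavior of batteries is computed in \cite{SIP}. We know of no earlier characterization of the costs and prices for which an equilibrium stays off the constraint, and of no lower bound on the equilibrium charge that is uniform in the noise.

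\paragraph{Contributions}
The model of \cite{MMS} brings together unpredictable production and a finite battery. We ask whether the first can make the second run out. We call a production \emph{unpredictable} when it is a martingale, with arbitrary volatility and jumps.

Let $p$ be the price function, $f$ the holding cost, and $F(q,a)$ the marginal cost of charging at rate $a$ when production is $q$. Throughout, $p$ is nondecreasing, $f$ is convex, $F$ is strongly increasing in $a$, and $p,f',F$ are Lipschitz. As in \cite{MMS}, there are no rate limits or conversion losses. The answer depends on the condition
\[
\HH\qquad p\text{ is convex, and }F(q,a)=\psi(a)-Kq\text{ with }\psi\text{ concave and }K\in\R .
\]
\begin{itemize}
\item Under \HH, the constraint $S_t\ge0$ for $t<T$ has a square integrable multiplier, with a pointwise bound that does not involve the martingale part of production (Proposition \ref{prop:LS}).
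\item Under \HH, if production has bounded drift, an explicit reserve guarantees a given autonomy with probability one (Theorem \ref{thm:reserve}). For unpredictable production and $f=0$, every node satisfies $S_t\ge S_0(1-t/T)$.
\item If $p$ and $F$ are $C^1$, $p$ is not constant and \HH\ fails, then some bounded compensated Poisson production keeps at least half of the batteries empty, almost surely, from a prescribed date $t_*\in(0,T)$ on (Proposition \ref{prop:counter}).
\end{itemize}
For such $C^1$ data and $f'(0)\le0$, condition \HH\ is therefore necessary and sufficient (Theorem \ref{thm:main}). It differs from prudence. For a single node, convexity of $F(\cdot,0)$ makes the lower constraint redundant before $T$. In the game, any price interaction forces $F$ to be affine in $q$ and \emph{concave} in $a$. In the same class, both bounds are always avoided only if $p$ and $F$ are affine, as in the linear-quadratic model of \cite{MMS}. For that model we solve the constrained FBSDE (Theorem \ref{thm:LQ}).

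The truncation and bounded penalization that we use come from the theory of obstacle problems, and our multiplier bound is of Lewy--Stampacchia type \cite{LS,GM}. The main new steps are a lower bound on the drift of the equilibrium price, which needs no smallness of the interaction, and the explicit equilibria that prove necessity.

Section \ref{sec:frame} sets up the model. Section \ref{sec:main} contains the estimates and the counterexamples. Section \ref{sec:app} treats the linear-quadratic model, the $N$-node game and the central planner. Standard auxiliary results are proved in the Appendix.

\section{Framework: Notations and setting}\label{sec:frame}

Let $(\Omega,\Fc,\mathbb P)$ carry two filtrations $\F^0\subset\F$ on $[0,T]$ that satisfy the usual conditions. They represent the common information and the information of a representative node. We assume that
\begin{equation}\label{eq:imm}
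\E[\xi\mid\Fc_t]=\E[\xi\mid\Fc^0_t]\qquad\text{for all }t\text{ and all }\xi\in L^1(\Fc^0_T).
\end{equation}
This holds when the common noise is independent of the individual noises and initial data, as in \cite{ABM,MMS}. We use the following notation.
\begin{itemize}
\item $\Hc^2$ is the space of $\F$-progressive processes with $\|\xi\|^2=\E\int_0^T\xi_t^2dt<\infty$. Its $\F^0$-progressive elements form the subspace $\Hc^2_0$.
\item $\bar\xi$ is the projection of $\xi$ on $\Hc^2_0$, so that $\bar\xi_t=\E[\xi_t\mid\Fc^0_t]$ for a.e.\ $t$.
\item $\Tc_{t_0}$ is the set of processes $\phi_t=\int_{t_0}^t\dot\phi_u\,du$ on $[t_0,T]$ with $\dot\phi\in\Hc^2$, $\phi\ge0$ and $\phi_T=0$.
\item An element of $\Hc^2$ is called a (sub)martingale if it is one along a set of times of full Lebesgue measure.
\end{itemize}

The net productions of the node and of the rest of the world are
\[
Q_t=\int_0^t\mu_u\,du+M^Q_t,\qquad Q^0_t=\int_0^t\mu^0_u\,du+M^0_t .
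\]
Here $\mu\in\Hc^2$, $\mu^0\in\Hc^2_0$, and $M^Q$, $M^0$ are square integrable martingales for $\F$ and $\F^0$ respectively. Production is \emph{unpredictable} if $\mu=\mu^0=0$.

The region $\gamma\in\{1,\dots,\Gamma\}$ of the node and its initial level $s_0\in[0,\Sm]$ are $\Fc_0$-measurable. A control $\alpha\in\Hc^2$ gives the battery level and the net load
\[
S^\alpha_t=s_0+\int_0^t\alpha_u\,du,\qquad X^\alpha=\bar\alpha-\bar Q-Q^0 .
\]
At a given price $P\in\Hc^2_0$, its cost is
\[
J(\alpha;P)=\E\Big[\int_0^T\big(P_t(\alpha_t-Q_t)+\ell^\gamma(Q_t,\alpha_t)+f(S^\alpha_t)\big)dt+g(S^\alpha_T)\Big].
\]
This is the cost of \cite{MMS} when the storage cost is the sum of a function of the level and a function of the rate. The latter is included in $\ell^\gamma$, together with the transmission cost. The following assumptions are in force throughout.

\begin{Assumptions}\label{ass}\leavevmode
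\begin{itemize}
\item[1-] $p:\R\to\R$ is nondecreasing and $C_p$-Lipschitz.
\item[2-] $\ell^\gamma(q,a)=\ell^\gamma(q,0)+\int_0^aF^\gamma(q,b)\,db$, where $\ell^\gamma(\cdot,0)$ is continuous with at most quadratic growth and $F^\gamma$ is Lipschitz. For some $c>0$,
\[
F^\gamma(q,a)-F^\gamma(q,a')\ge c\,(a-a')\qquad\text{whenever }a\ge a'.
\]
\item[3-] $f:\R\to\R$ is convex, and $f'$ is $C_f$-Lipschitz.
\item[4-] $g$ is an $\Fc_T$-measurable random convex continuous function on $[0,\Sm]$, with $\E\sup|g|<\infty$.
\end{itemize}
\end{Assumptions}

We usually omit the superscript $\gamma$. With several regions, \HH\ is required of each $F^\gamma$, and $\psi$ and $K$ may depend on $\gamma$. A \emph{scenario} is a choice of all the data other than $p$ and $\ell$. We compare three closed convex sets of controls, $\Ac\subset\Ac^-\subset\Ac^T$:
\begin{align*}
\Ac&=\{\alpha\in\Hc^2:\ 0\le S^\alpha_t\le\Sm\text{ for all }t\},\\
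\Ac^-&=\{\alpha\in\Hc^2:\ S^\alpha_t\le\Sm\text{ for all }t,\ S^\alpha_T\ge0\},\\
\Ac^T&=\{\alpha\in\Hc^2:\ 0\le S^\alpha_T\le\Sm\}.
\end{align*}
For $0\le\lambda\in\Hc^2$, we also use the penalized cost
\[
J^\lambda(\alpha;P)=J(\alpha;P)+\E\int_0^T\lambda_t\,(S^\alpha_t)^-dt .
\]

\begin{Definition}
Let $\mathcal C$ be one of these sets. A control $\alpha\in\mathcal C$ is an \emph{equilibrium in $\mathcal C$} if it minimizes $J(\cdot\,;P)$ over $\mathcal C$ for $P=p(X^\alpha)$. Equilibria for $J^\lambda$ are defined in the same way.
\end{Definition}

Each of these games has exactly one equilibrium, by a standard potential argument (Lemma \ref{lem:exist}). By \emph{the equilibrium} we mean the equilibrium in $\Ac$, and we write $S$ for its battery level and $P$ for its price.

\section{The lower constraint in equilibrium}\label{sec:main}

\subsection{Estimates under \HH}

Our first lemma says when it pays to lift a trajectory onto a barrier. It does not require \HH.

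\begin{Lemma}\label{lem:trunc}
Let $P\in\Hc^2_0$, $0\le\lambda\in\Hc^2$ and $t_0<T$. Let $Z$ be adapted and absolutely continuous on $[t_0,T]$, with $\dot Z\in\Hc^2$, $0\le Z\le\Sm$ and $Z_T=0$. Suppose that
\[
V^Z_t=F(Q_t,\dot Z_t)+P_t-\int_{t_0}^tz_u\,du,\qquad z=f'(Z)-\lambda\one_{\{Z=0\}},
\]
is a submartingale on $[t_0,T]$. Let $\beta\in\Ac^T$ satisfy $S^\beta_{t_0}\ge Z_{t_0}$, and let $\tilde\beta$ be the control whose level is $S^\beta$ before $t_0$ and $S^\beta\vee Z$ afterwards. Then
\[
J^\lambda(\tilde\beta;P)\le J^\lambda(\beta;P)-\frac c2\|\tilde\beta-\beta\|^2 .
\]
In particular, if $\beta$ minimizes $J^\lambda(\cdot\,;P)$ over $\Ac^-$, then $S^\beta\ge Z$ on $[t_0,T]$.
\end{Lemma}

\begin{proof}
The process $\phi=(Z-S^\beta)^+$ belongs to $\Tc_{t_0}$, so the two controls have the same terminal level. On $\{\phi=0\}$ they agree a.e., and on $\{\phi>0\}$ we have $S^{\tilde\beta}=Z$ and $\tilde\beta=\dot Z$. Moreover, $z_t$ is a subgradient of $s\mapsto f(s)+\lambda_ts^-$ at $Z_t$. Convexity and an integration by parts give
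\begin{align*}
J^\lambda(\beta;P)-J^\lambda(\tilde\beta;P)
&\ge\E\int_{t_0}^T\Big(-\big(F(Q,\dot Z)+P\big)\dot\phi-z\phi+\frac c2\dot\phi^2\Big)dt\\
&=-\E\int_{t_0}^TV^Z\dot\phi\,dt+\frac c2\|\tilde\beta-\beta\|^2 .
\end{align*}
The first term is nonnegative by Lemma \ref{lem:weak}. For the last assertion, note that $\beta\in\Ac^-$ implies $\tilde\beta\in\Ac^-$.
\end{proof}

To use this lemma we need a lower bound on the drift of the equilibrium price. Under \HH, set $e_t=f'(0)+K\mu_t$, and consider $\rho\in\Hc^2_0$ such that
\begin{equation}\label{eq:rho}
\rho\le-C_p\,\kappa,\qquad\text{where}\quad\kappa=\Big(\mu^0+\bar\mu+\frac1c\,\overline{(\rho-e)^+}\Big)^+ .
\end{equation}
Such a process always exists. Since $(\rho-e)^+\le e^-$ when $\rho\le0$, one may take
\[
\rho=-C_p\Big(\mu^0+\bar\mu+\frac1c\,\overline{e^-}\Big)^+ .
\]

\begin{Proposition}\label{prop:LS}
Assume \HH, let $\rho$ satisfy \eqref{eq:rho}, and set $\lambda=(e-\rho)^+$. The equilibrium $\alpha$ has the following properties.
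\begin{itemize}
\item[(a)] $P_t-\int_0^t\rho_u\,du$ is a submartingale.
\item[(b)] $\alpha$ minimizes $J^\lambda(\cdot\,;P)$ over $\Ac^-$.
\item[(c)] There is $k\in\Hc^2$ with $-\lambda\one_{\{S=0\}}\le k\le0$ such that $\alpha$ minimizes $\beta\mapsto J(\beta;P)+\E\int_0^Tk_tS^\beta_t\,dt$ over $\Ac^-$.
\end{itemize}
\end{Proposition}

\begin{proof}
Replacing $f$ on $(-\infty,0]$ by its tangent at $0$ leaves the costs unchanged on $\Ac$ and can only lower them elsewhere. To prove (a) and (b), we may therefore assume that $f'\ge f'(0)$ on $\R$.

For the moment, let $\alpha$ be the equilibrium for $J^\lambda$ in $\Ac^-$, with level $S$, load $X$ and price $P=p(X)$. We show that it satisfies (a) and belongs to $\Ac$.

\medskip\noindent\emph{Step 1: the individual inequality.}
For $\phi\in\Tc_0$ and $\varepsilon>0$, the control $\alpha-\varepsilon\dot\phi$ lies in $\Ac^-$, and
\[
f(S-\varepsilon\phi)+\lambda(S-\varepsilon\phi)^-\le f(S)+\lambda S^-+\varepsilon\big(\lambda-f'(0)\big)\phi .
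\]
Comparing costs, dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get
\[
\E\int_0^T\Big(\big(F(Q,\alpha)+P\big)\dot\phi+\big(f'(0)-\lambda\big)\phi\Big)dt\le0 .
\]
By integration by parts and Lemma \ref{lem:weak}, $F(Q,\alpha)+P-\int_0^\cdot(f'(0)-\lambda)\,du$ is a submartingale. We add the martingale $KM^Q$ and use $e-\lambda=\rho-(\rho-e)^+$. This shows that
\begin{equation}\label{eq:sub}
\psi(\alpha_t)+P_t-\int_0^t\rho_u\,du+\int_0^t(\rho_u-e_u)^+du\quad\text{is a submartingale.}
\end{equation}

\medskip\noindent\emph{Step 2: the price.}
Take $s<t$ in a set of full measure on which \eqref{eq:sub} and the identities defining $X$ and $P$ hold. Set
\[
\Delta=\E\Big[P_t-P_s-\int_s^t\rho_u\,du\,\Big|\,\Fc_s\Big],\qquad
\zeta=\E\Big[\int_s^t(\rho_u-e_u)^+du\,\Big|\,\Fc_s\Big].
\]
By \eqref{eq:imm}, $\Fc_s$ may be replaced by $\Fc^0_s$ in the definition of $\Delta$. Hence $B=\{\Delta<0\}\in\Fc^0_s$. On $B$, concavity of $\psi$ and \eqref{eq:sub} give
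\[
\psi\big(\E[\alpha_t\mid\Fc_s]\big)\ge\E[\psi(\alpha_t)\mid\Fc_s]\ge\psi(\alpha_s)-\Delta-\zeta\ge\psi(\alpha_s)-\zeta\ge\psi(\alpha_s-\zeta/c).
\]
Thus $\E[\alpha_t\mid\Fc_s]\ge\alpha_s-\zeta/c$ on $B$. Since $B\in\Fc^0_s$, we can condition this inequality on $\Fc^0_s$, and we obtain
\[
\E[X_t\mid\Fc^0_s]\ge X_s-\E\Big[\int_s^t\kappa_u\,du\,\Big|\,\Fc^0_s\Big]\qquad\text{on }B.
\]
Now $p$ is convex, nondecreasing and $C_p$-Lipschitz. Therefore, on $B$,
\[
\E[P_t\mid\Fc^0_s]\ge p\big(\E[X_t\mid\Fc^0_s]\big)\ge P_s-C_p\,\E\Big[\int_s^t\kappa_u\,du\,\Big|\,\Fc^0_s\Big]\ge P_s+\E\Big[\int_s^t\rho_u\,du\,\Big|\,\Fc^0_s\Big].
\]
This says that $\Delta\ge0$ on $B$. So $B$ is a null set, which proves (a).

\medskip\noindent\emph{Step 3: the penalty is exact.}
For $t_0=0$ and $Z=0$, the process of Lemma \ref{lem:trunc} is
\begin{equation}\label{eq:V0}
V^0_t=\psi(0)-KM^Q_t+\Big(P_t-\int_0^t\rho_u\,du\Big)+\int_0^t(\rho_u-e_u)^+du .
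\end{equation}
It is a submartingale by Step 2, so $S\ge0$ and $\alpha\in\Ac$. Since $J^\lambda=J$ on $\Ac$, the control $\alpha$ is the equilibrium in $\Ac$. This proves (a) and (b). Finally, (c) follows from (b) and Lemma \ref{lem:mult}.
\end{proof}

Let $\nu=\sqrt{C_f/c}$ and $\theta(r)=\sinh(\nu r)/\nu$, with $\theta(r)=r$ when $\nu=0$.

\begin{Theorem}\label{thm:reserve}
Assume \HH\ and $|\mu|,|\mu^0|\le m$ for a constant $m$. With $K_*=\max_\gamma|K^\gamma|$, set
\begin{equation}\label{eq:lambda}
m_*=m\Big(K_*+2C_p\Big(1+\frac{K_*}c\Big)\Big),\qquad\lambda_*=\big(f'(0)+m_*\big)^+,\qquad R(r)=\frac{\lambda_*}c\int_0^r\theta(u)\,du .
\end{equation}
Let $0\le t_0<t_1\le T$. Almost surely on the event $\{S_{t_0}\ge R(t_1-t_0)\}$, the equilibrium satisfies
\begin{equation}\label{eq:reserve}
S_t\ge R(t_1-t)+\big(S_{t_0}-R(t_1-t_0)\big)\frac{\theta(t_1-t)}{\theta(t_1-t_0)},\qquad t_0\le t\le t_1 .
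\end{equation}
If $\lambda_*=0$, and in particular if production is unpredictable and $f'(0)\le0$, then the equilibria in $\Ac$ and $\Ac^-$ coincide and
\begin{equation}\label{eq:floor}
S_t\ge s_0\,\frac{\theta(T-t)}{\theta(T)},\qquad0\le t\le T,\quad\text{a.s.}
\end{equation}
\end{Theorem}

\begin{proof}
Take the constant
\[
\rho=\min\big\{f'(0)+K_*m,\ -2C_pm(1+K_*/c)\big\}.
\]
Then $(\rho-e)^+\le2K_*m$, so \eqref{eq:rho} holds. Moreover $\lambda\le f'(0)+K_*m-\rho=\lambda_*$.

Let $Z$ be the right side of \eqref{eq:reserve} on the stated event for $t\le t_1$, and let $Z=0$ otherwise. Its paths are nonnegative, nonincreasing and convex, and $Z_{t_0}\le S_{t_0}$. Since $c\theta''=C_f\theta$ and $cR''=C_fR+\lambda_*$, we have, as measures on $(t_0,T)$,
\[
d\psi(\dot Z)\ge c\,d\dot Z\ge\big(C_fZ+\lambda_*\one_{\{Z>0\}}\big)dt\ge\big(f'(Z)-f'(0)+\lambda\one_{\{Z>0\}}\big)dt .
\]
This means that the adapted process $V^Z-V^0$ is nondecreasing on $(t_0,T)$, where $V^0$ is the submartingale \eqref{eq:V0}. Hence $V^Z$ is a submartingale. Proposition \ref{prop:LS}(b) and Lemma \ref{lem:trunc} give $S\ge Z$.

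If $\lambda_*=0$, then $\lambda=0$, and Proposition \ref{prop:LS}(b) says that $\alpha$ is the equilibrium in $\Ac^-$. The choice $t_0=0$, $t_1=T$ gives \eqref{eq:floor}.
\end{proof}

For example, when $f=0$, a battery holding more than $m_*\tau^2/(2c)$ cannot be empty within the next $\tau$ units of time before the horizon. This holds whatever the volatility, the jumps and the terminal cost.

\subsection{Counterexamples when \HH\ fails}

In this subsection all regions have the same cost $\ell$. We prescribe a control first and then build a scenario in which it is the equilibrium.

\begin{Lemma}\label{lem:verif}
Let $f=0$ and $g(s)=\xi s$, with $\xi$ bounded. Let $\alpha\in\Ac$, $S=S^\alpha$, $P=p(X^\alpha)$ and $V=F(Q,\alpha)+P$. Suppose that, for some bounded progressive $\delta\ge0$ with $\delta S=0$, the process $V+\int_0^\cdot\delta\,du$ is a bounded c\`adl\`ag martingale on $[0,T]$. Suppose also that
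\begin{equation}\label{eq:term}
(V_T+\xi)(s-S_T)\ge0\qquad\text{for all }s\in[0,\Sm].
\end{equation}
Then $\alpha$ is the equilibrium. If $\|\delta\|>0$, it is not the equilibrium in $\Ac^-$.
\end{Lemma}

\begin{proof}
For $\beta\in\Ac$ and $\phi=S^\beta-S$, convexity and integration by parts give
\[
J(\beta;P)-J(\alpha;P)\ge\E\Big[\int_0^TV\dot\phi\,dt+\xi\phi_T\Big]=\E\Big[(V_T+\xi)\phi_T+\int_0^T\delta S^\beta dt\Big]\ge0 .
\]
Now let $\chi(t)=t(T-t)$. The controls $\alpha-\varepsilon\dot\chi$, $\varepsilon\ge0$, lie in $\Ac^-$. The derivative of their cost at $\varepsilon=0$ is $-\E\int_0^T\delta\chi\,dt$, which is negative if $\|\delta\|>0$.
\end{proof}

With constant productions, deterministic $s_0$ and a large constant $\xi$, the lemma applies to $\alpha=-s_0/T$ and $\delta=0$. So \eqref{eq:floor} can be an equality.

Fix $0<t_*<T$, and write $r_t=\eta(t-t_*)$ for a small $\eta>0$. Our noise is a martingale that lives on two diverging curves, like the parabolic Az\'ema martingale of \cite{Emery}.

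\begin{Lemma}\label{lem:two}
Let $G(r,x)$ coincide with functions $G_-,G_+\in C^1(\R^2)$ on $\{r\le0\}$ and $\{r\ge0\}$ respectively. Suppose that $\partial_rG_\pm(0,x)>0$ for all $x$, and that $G_0=G(0,\cdot)$ is not convex. Then there are points $x_1<x_2$, depending only on $G_0'$, and an affine function $h$ with the following property. For all small $\eta$ there is a martingale $M$, with deterministic $M_0$ and driven by a Poisson measure of finite intensity, such that:
\begin{itemize}
\item[(a)] $M_t$ stays within distance $O(\eta)$ of $\{x_1,x_2\}$, uniformly in $(t,\omega)$;
\item[(b)] $G(r_t,M_t)=h(M_t)$ for all $t\in[0,T]$;
\item[(c)] $G_0(M)+\int_0^\cdot\delta\,du$ is a martingale for some bounded progressive $\delta>0$.
\end{itemize}
\end{Lemma}

\begin{proof}
Choose $y_1<y_2$ with $G_0'(y_1)>G_0'(y_2)$. Let $x_1$ be the last point of $[y_1,y_2]$ where $G_0'\ge G_0'(y_1)$, and let $x_2$ be the first point after $x_1$ where $G_0'\le G_0'(y_2)$. Then $G_0'(x_2)<G_0'<G_0'(x_1)$ on $(x_1,x_2)$. The affine function $h$ that agrees with $G_0$ at $x_1$ and $x_2$ therefore satisfies
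\begin{equation}\label{eq:chord}
G_0'(x_1)>h'>G_0'(x_2).
\end{equation}
Apply the implicit function theorem to $G_\pm(r,x)=h(x)$. Near $r=0$, it gives continuous, piecewise $C^1$ solutions $x_i(r)$ of $G(r,x)=h(x)$ with $x_i(0)=x_i$. Their derivatives are $-\partial_rG/(\partial_xG-h')$, which is negative for $i=1$ and positive for $i=2$. Set
\[
x^i_t=x_i(r_t),\qquad n^i_t=\frac{|\dot x^i_t|}{x^2_t-x^1_t}.
\]
For small $\eta$ we have $n^i\le1$. Let $\tilde\pi$ be a compensated Poisson measure on $[0,T]\times[-1,1]$ with Lebesgue intensity, and solve
\[
dM_t=\int_{-1}^1\Big((x^2_t-M_{t-})\one_{\{0<y\le n^1_t\}}+(x^1_t-M_{t-})\one_{\{-n^2_t\le y<0\}}\Big)\tilde\pi(dt,dy),\qquad M_0=x^1_0 .
\]
When $M_t=x^i_t$, the compensator moves $M$ with velocity $\dot x^i_t$. Thus $M$ follows the curve $x^i$ and jumps to the other curve at rate $n^i$. This gives (a) and (b).

On the curve $x^i$, the drift of $G_0(M)$ is
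\[
\dot x^i_t\Big(G_0'(x^i_t)-\frac{G_0(x^2_t)-G_0(x^1_t)}{x^2_t-x^1_t}\Big).
\]
By \eqref{eq:chord}, it is negative for both values of $i$ when $\eta$ is small. This gives (c).
\end{proof}

\begin{Proposition}\label{prop:counter}
Suppose that $p$ and $F$ are $C^1$, that $p$ is not constant, and that \HH\ fails. For any $0<t_*<T$, there is a scenario with the following properties.
\begin{itemize}
\item There is one region, or there are two regions of equal weight. Moreover $0<s_0<\Sm$, $f=0$, and $g(s)=\xi s$ with $\xi$ bounded.
\item $Q$ and $Q^0$ are bounded martingales driven by a Poisson measure of finite intensity.
\item Almost surely on $\{\gamma=1\}$, the equilibrium satisfies $S_t=0$ for all $t\in[t_*,T]$.
\item The equilibria in $\Ac$ and $\Ac^-$ are different.
\end{itemize}
If $F(\cdot,0)$ is not constant, then $\xi$ can be taken deterministic and common to all nodes.
\end{Proposition}

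\begin{proof}
In each case we check the hypotheses of Lemma \ref{lem:verif} with $\|\delta\|>0$. We take $\eta$ small and then $\Sm$ large. The choice $\xi=-V_T$ always satisfies \eqref{eq:term}, so $\xi$ needs attention only for the last assertion.

\medskip\noindent\emph{Case 1: $F(\cdot,0)$ or $p$ is not convex.}
Take one region, and let $\F=\F^0$ be generated by the Poisson measure. Set
\[
\alpha_t=r_t\wedge0,\qquad S_t=\frac\eta2\big((t_*-t)^+\big)^2 .
\]
Apply Lemma \ref{lem:two} and define the productions as follows:
\begin{align*}
G(r,x)&=F(x,r)+p(r),&Q&=M,&Q^0&=-M,&&\text{if $F(\cdot,0)$ is not convex},\\
G(r,x)&=F(0,r)+p(x+r),&Q&=0,&Q^0&=-M,&&\text{otherwise}.
\end{align*}
In both situations $\partial_rG\ge c$ and $V_t=G(r_t\wedge0,M_t)$. So $V$ is a martingale up to $t_*$, and it has a negative drift after $t_*$, when $S=0$. Since $S_T=0$, any large constant $\xi$ satisfies \eqref{eq:term}.

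\medskip\noindent\emph{The first region in the remaining cases.}
Let $\gamma$ be uniform on $\{1,2\}$ and independent of the Poisson measure. Let $\F$ be generated by both, and let $\F^0$ be trivial. Fix $x_0$ with $p'(x_0)>0$. We shall arrange that the price is the falling function
\begin{equation}\label{eq:price}
P_t=p(x_0-r_t).
\end{equation}
Region 1 has a constant production $q_1$. For $r\le0$, define $a_1(r)$ by
\[
F(q_1,a_1(r))+p(x_0-r)=F(q_1,0)+p(x_0),
\]
and put $a_1(r)=0$ for $r\ge0$. This function is continuous, piecewise $C^1$, nondecreasing, and negative for $r<0$. In region 1, take
\[
\alpha_t=a_1(r_t),\qquad s_0=-\int_0^{t_*}a_1(r_t)\,dt>0 .
\]
Under \eqref{eq:price}, $V$ is constant there up to $t_*$. After $t_*$ we have $S=0$, and $V$ has drift $-\eta p'(x_0-r_t)<0$. Its terminal value is the constant $v_1=F(q_1,0)+P_T$.

Put $b(r)=2r+a_1(r)$, so that $b(0)=0$ and $b'(0\pm)\ge2$. In region 2, the control will be a martingale minus $b(r_t)$. Then $\bar\alpha_t+r_t$ is constant. As $\bar Q$ is constant too, a suitable constant $Q^0$ gives \eqref{eq:price}. It remains to make $V$ a martingale in region 2.

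\medskip\noindent\emph{Case 2: $F(\cdot,0)$ and $p$ are convex, and $F(\cdot,a)$ is not concave for some $a$.}
By continuity we may take $a\ne0$. Apply Lemma \ref{lem:two} to
\[
G(r,x)=-F(x,a-b(r))-p(x_0-r),
\]
whose one-sided derivatives in $r$ at $0$ are at least $2c$. In region 2, take $Q=M$ and $\alpha_t=a-b(r_t)$. Then $V=-h(M)$ is a martingale there. For small $\eta$, $\alpha$ has the sign of $a$. Choose $s_0$ in region 2 so that $S_T=0$ if $a<0$, and $S_T=\Sm$ if $a>0$.

If $a<0$, any large constant $\xi$ satisfies \eqref{eq:term} in both regions. Suppose that $a>0$ and that $F(\cdot,0)$ is not constant. Being convex, $F(\cdot,0)$ is then unbounded above. The points $x_1,x_2$ do not depend on $q_1$, so we can choose $q_1$ with $F(q_1,0)>\max_iF(x_i,a)$. Take $\xi=-v_1$. In region 2, for small $\eta$,
\[
V_T+\xi=F(M_T,\alpha_T)-F(q_1,0)\le0,
\]
and \eqref{eq:term} holds in both regions.

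\medskip\noindent\emph{Case 3: $F(\cdot,0)$ and $p$ are convex, and $F(\cdot,a)$ is concave for every $a$.}
Then $F(\cdot,0)$ is affine. For each $a$, the function $F(\cdot,a)-F(\cdot,0)$ is concave, and it is bounded because $F$ is Lipschitz. It is therefore constant. Thus $F(q,a)=\psi(a)-Kq$, and $\psi$ is not concave because \HH\ fails. Apply Lemma \ref{lem:two} to
\[
G(r,x)=-\psi(x-b(r))-p(x_0-r).
\]
In region 2, take $\alpha_t=M_t-b(r_t)$ and $s_0=\Sm/2$, so that $V=-h(M)-KQ$ there. If $K=0$, take $Q=0$ there and $\xi=-V_T$. If $K\ne0$, take $\xi=-v_1$ and $Q=(\xi-h(M))/K$ in region 2. Then $Q$ is a bounded martingale, $V=-\xi$ in region 2, and \eqref{eq:term} holds in both regions.
\end{proof}

The upper constraint is handled by reflection. Replace $(S,\alpha,Q,Q^0)$ by $(\Sm-S,-\alpha,-Q,-Q^0)$, and replace the data by
\begin{equation}\label{eq:mirror}
-p(-x),\qquad\ell(-q,-a),\qquad f(\Sm-s),\qquad g(\Sm-s).
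\end{equation}
This preserves Assumptions \ref{ass} and all costs, and it exchanges the two constraints.

\begin{Theorem}\label{thm:main}
Suppose that all regions have the same cost $\ell$, that $p$ and $F$ are $C^1$, and that $p$ is not constant. The following are equivalent.
\begin{itemize}
\item[(i)] In every scenario with unpredictable production, $f'(0)\le0$ and $s_0>0$, almost surely $S_t>0$ for all $t<T$.
\item[(ii)] In every such scenario, the equilibria in $\Ac$ and $\Ac^-$ coincide.
\item[(iii)] $p$ is convex, and $F(q,a)=\psi(a)-Kq$ with $\psi$ concave.
\end{itemize}
Likewise, $S<\Sm$ on $[0,T)$ in every scenario with unpredictable production, $f'(\Sm)\ge0$ and $s_0<\Sm$ if and only if $p$ is concave and $F(q,a)=\psi(a)-Kq$ with $\psi$ convex. Finally, $0<S<\Sm$ on $[0,T)$ in every scenario meeting both sets of conditions if and only if $p$ and $F$ are affine.
\end{Theorem}

\begin{proof}
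Theorem \ref{thm:reserve} shows that (iii) implies (i) and (ii). Proposition \ref{prop:counter} gives the converses. The second assertion follows by \eqref{eq:mirror}. So does the third, because the counterexamples have $f=0$ and $0<s_0<\Sm$.
\end{proof}

\begin{Remark}[Prudence does not survive the interaction]
Suppose that production is unpredictable, $f'(0)\le0$, and $F(\cdot,0)$ is convex. If $p$ is constant, Lemma \ref{lem:trunc} with $Z=0$ and $\lambda=0$ shows that the equilibria in $\Ac$ and $\Ac^-$ coincide. The same holds if $p$ is convex and all nodes are identical, that is, $\F=\F^0$. Indeed, the potential of Lemma \ref{lem:exist} is then a one-node cost with marginal cost $F(Q,a)+p(a-Q-Q^0)$. This is a submartingale at $a=0$, so the proof of Lemma \ref{lem:trunc} applies to it.

The rigidity in (iii) thus comes from interaction between different nodes. Consider a transmission cost $\ell(q,a)=L(a-q)$ with $L\in C^2$ and $L'$ convex but not affine. It meets the one-node criterion, yet it falls under Case 2 for every nonconstant convex $C^1$ price function. The nodes exposed to risk reduce their net purchases over time, the price falls, and the nodes without risk sell everything.
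\end{Remark}

\section{Application: Linear-quadratic storage and the central planner}\label{sec:app}

\subsection{The constrained mean-field FBSDE}

The explicit example of \cite{MMS} has
\[
p(x)=p_0+p_1x,\qquad\ell^\gamma(q,a)=\frac{K^\gamma}2(q-a)^2+\frac C2a^2,\qquad f(s)=A_1s+\frac{A_2}2s^2,
\]
and a convex quadratic $g$. It satisfies Assumptions \ref{ass} when $p_1,A_2\ge0$ and $K^\gamma+C>0$.

When $p$ and the $F^\gamma$ are affine, both the model and its reflection satisfy \HH. Let $\lambda$ and $\lambda'$ be the processes of Proposition \ref{prop:LS} for these two models. Let $\Nc(s)$ be the normal cone of $[0,\Sm]$ at $s$. It equals $(-\infty,0]$ at $0$, $\{0\}$ in the interior, and $[0,\infty)$ at $\Sm$.

\begin{Theorem}\label{thm:LQ}
Let $p$ and the $F^\gamma$ be affine, and let $g$ be deterministic and $C^1$. The system
\begin{equation}\label{eq:FBSDE}
\begin{cases}
dS_t=\alpha_t\,dt,\qquad S_0=s_0,\qquad0\le S_t\le\Sm,\\[2pt]
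dY_t=-\big(f'(S_t)+k_t\big)dt+dN_t,\qquad k_t\in\Nc(S_t),\qquad Y_T-g'(S_T)\in\Nc(S_T),\\[2pt]
Y_t+F(Q_t,\alpha_t)+p(\bar\alpha_t-\bar Q_t-Q^0_t)=0\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{cases}
\end{equation}
has a unique solution with $\alpha,k\in\Hc^2$ and $N$ a c\`adl\`ag square integrable martingale, normalized by $N_0=Y_0$. Its control is the equilibrium, and
\begin{equation}\label{eq:k}
-\lambda\one_{\{S=0\}}\le k\le\lambda'\one_{\{S=\Sm\}} .
\end{equation}
\end{Theorem}

In a Brownian--Poisson filtration, martingale representation writes $N$ as the usual sum of Brownian and compensated Poisson integrals.

\begin{proof}
Let $\alpha$ be the equilibrium, and set $V=F(Q,\alpha)+P$.

\medskip\noindent\emph{Step 1: the multiplier.}
For $\beta\in\Ac^T$, let $\beta'\in\Ac^-$ have level $S^\beta\wedge\Sm$. Lemma \ref{lem:trunc} and \eqref{eq:V0}, applied to the reflected model, give
\[
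J(\beta';P)\le J(\beta;P)+\E\int_0^T\lambda'(S^\beta-\Sm)^+dt .
\]
Together with Proposition \ref{prop:LS}(b), this yields
\begin{equation}\label{eq:two}
J(\alpha;P)\le J(\beta;P)+\E\int_0^T\big(\lambda(S^\beta)^-+\lambda'(S^\beta-\Sm)^+\big)dt,\qquad\beta\in\Ac^T .
\end{equation}
By Lemma \ref{lem:mult}, there is $k$ satisfying \eqref{eq:k} such that
\begin{equation}\label{eq:VI}
\E\Big[\int_0^T\big(V\dot\phi+(f'(S)+k)\phi\big)dt+g'(S_T)\phi_T\Big]\ge0,\qquad\phi=S^\beta-S,\quad\beta\in\Ac^T .
\end{equation}
We may take $\pm\phi\in\Tc_0$. Lemma \ref{lem:weak} then shows that $N=-V+\int_0^\cdot(f'(S)+k)\,du$ is a martingale along a set $\Theta\subset(0,T)$ of full measure.

\medskip\noindent\emph{Step 2: integrability up to $T$.}
Below, $C_1,C_2,C_3$ are constants that do not depend on $\varepsilon$. Take $\beta=\alpha\one_{[0,T-\varepsilon]}\in\Ac$ in \eqref{eq:VI}. Then $k\phi\le0$, and $f',g'$ are bounded on $[0,\Sm]$. Hence
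\[
\E\int_{T-\varepsilon}^TV\alpha\,dt\le C_1\,\E\int_{T-\varepsilon}^T|\alpha|\,dt .
\]
The process $U=F(Q,0)+p(-\bar Q-Q^0)$ is bounded in $L^2(\Omega)$ uniformly in time. For a.e.\ $t$,
\[
\E[(V_t-U_t)\alpha_t]\ge c\,\E\alpha_t^2+\E\big[\big(p(X^\alpha_t)-p(X^\alpha_t-\bar\alpha_t)\big)\bar\alpha_t\big]\ge c\,\E\alpha_t^2 .
\]
The Cauchy--Schwarz inequality now gives $\E\int_{T-\varepsilon}^T\alpha^2dt\le C_2\varepsilon$, and therefore $\E\int_{T-\varepsilon}^TN^2dt\le C_3\varepsilon$. As $\E N_t^2$ is nondecreasing on $\Theta$, it is bounded there.

So $N_t$ converges in $L^2$ along $\Theta$ to an $\Fc_{T-}$-measurable variable $N_T$. Replace $N$ by the c\`adl\`ag version of $\E[N_T\mid\Fc_t]$, and set $Y=N-\int_0^\cdot(f'(S)+k)\,du$. Then $Y=-V$ a.e.

\medskip\noindent\emph{Step 3: the terminal condition.}
After an integration by parts, \eqref{eq:VI} reads $\E[(g'(S_T)-Y_T)\phi_T]\ge0$. Fix $t<T$, $B\in\Fc_t$ and $\sigma\in\{0,\Sm\}$. Take $\beta=(\sigma-S_t)/(T-t)$ on $B\times(t,T]$, and $\beta=\alpha$ elsewhere. We get
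\[
\E\big[\one_B\,(g'(S_T)-Y_T)(\sigma-S_T)\big]\ge0 .
\]
By the monotone class theorem, this extends to all $B\in\Fc_{T-}$. Since $S_T$ and $Y_T$ are $\Fc_{T-}$-measurable, we conclude that $Y_T-g'(S_T)\in\Nc(S_T)$.

\medskip\noindent\emph{Step 4: uniqueness.}
Consider any solution, with price $P=p(X^\alpha)$. For $\beta\in\Ac$ and $\phi=S^\beta-S$, convexity and integration by parts give
\[
J(\beta;P)-J(\alpha;P)\ge\E\Big[(g'(S_T)-Y_T)\phi_T-\int_0^Tk\phi\,dt\Big]\ge0 .
\]
Thus $\alpha$ is the equilibrium. The last line of \eqref{eq:FBSDE} determines $Y$ on $[0,T)$, and the canonical decomposition of $Y$ determines $k$, and $N$ on $[0,T)$.

At time $T$ we use the convention of Step 2 that $N_T$ is $\Fc_{T-}$-measurable, so that $N_T=N_{T-}$. This convention is part of the uniqueness claim. It is automatic when $\Fc_T=\Fc_{T-}$, as in Brownian--Poisson filtrations. Without it, uniqueness holds on $[0,T)$ only.
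\end{proof}

\begin{Corollary}\label{cor:LQ}
In the setting of Theorem \ref{thm:LQ}, suppose that $|\mu|,|\mu^0|\le m$, $f'(0)\le-m_*$ and $f'(\Sm)\ge m_*$, with $m_*$ as in \eqref{eq:lambda}. Then $k=0$, and the equilibria in $\Ac$ and $\Ac^T$ coincide. If moreover $g$ is defined on $\R$, an equilibrium of the unconstrained game satisfies $0\le S_t\le\Sm$ for all $t$ a.s.\ if and only if $0\le S_T\le\Sm$ a.s.
\end{Corollary}

\begin{proof}
The constant $\rho$ in the proof of Theorem \ref{thm:reserve} gives $\lambda=0$, and in the same way $\lambda'=0$. The first two claims follow from \eqref{eq:k} and \eqref{eq:two}. An unconstrained equilibrium that lies in $\Ac^T$ is the equilibrium in $\Ac^T$, so it lies in $\Ac$.
\end{proof}

For unpredictable production and $A_2>0$, the hypothesis says that the preferred level $-A_1/A_2$ lies in $[0,\Sm]$. In that case the capacity constraint changes only the terminal condition of the unconstrained FBSDE.

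\begin{Remark}[Finitely many nodes]
Let $p$ be affine and consider $n$ nodes. Work on $\Omega\times\{1,\dots,n\}$, with a uniformly distributed index known at time $0$, and let $\F^0$ be the information of the whole grid. Then $\bar\alpha=n^{-1}\sum_i\alpha^i$. The energy bill of node $i$ is convex in $\alpha^i$, with gradient $P+\frac{p_1}n(\alpha^i-Q^i)$. The open-loop Nash equilibrium is therefore our equilibrium for the cost $\ell(q,a)+\frac{p_1}{2n}(a-q)^2$. This change preserves \HH. Under \HH, with unpredictable production and $f'(0)\le0$, the bound \eqref{eq:floor} thus holds for each node and every $n$.
\end{Remark}

\subsection{The central planner}

Up to a constant, the planner of \cite{ABM,MMS} minimizes
\[
J(\alpha;0)+\E\int_0^TX^\alpha_t\,p(X^\alpha_t)\,dt,
\]
here over $\Ac$. If $\hat p(x)=p(x)+xp'(x)$ is nondecreasing and Lipschitz, this is the potential of Lemma \ref{lem:exist} for the price function $\hat p$. The optimal plan is then the equilibrium for $\hat p$, as observed without constraints in \cite[Proposition 3.3]{ABM}.

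\begin{Corollary}
Let $F(q,a)=\psi(a)-Kq$, with $\psi$ concave and $C^1$. Let $p\in C^3$ be convex and not affine, with $p''$ compactly supported and $\hat p'>0$. For any $0<t_*<T$, there is a scenario with unpredictable production and $s_0>0$ in which the planner keeps every battery empty on $[t_*,T]$, while the equilibrium satisfies $S_t\ge s_0(1-t/T)$.
\end{Corollary}

\begin{proof}
We have $x^2\hat p''=(x^3p'')'$. The function $x^3p''$ is nonzero and compactly supported, so it is not monotone, and $\hat p$ is not convex. Also, $\hat p'=2p'+xp''$ is bounded. Apply Case 1 of Proposition \ref{prop:counter} to $\hat p$, and then apply Theorem \ref{thm:reserve} to $p$ in the same scenario.
\end{proof}

The condition $\hat p'>0$ can always be met by adding a large multiple of $x$ to $p$.

\section{Appendix}

We collect three standard facts. The first uses the potential structure of the game, which is familiar from \cite{LL,ABM}.

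\begin{Lemma}\label{lem:exist}
Let $\mathcal C\in\{\Ac,\Ac^-,\Ac^T\}$ and $0\le\lambda\in\Hc^2$. There is exactly one equilibrium for $J^\lambda$ in $\mathcal C$. It is the minimizer over $\mathcal C$ of the potential $J^\lambda(\cdot\,;0)+\Phi$, where
\[
\Phi(\alpha)=\E\int_0^T\int_0^{X^\alpha_t}p(x)\,dx\,dt .
\]
\end{Lemma}

\begin{proof}
The functional $\Phi$ is convex and differentiable on $\Hc^2$. Its gradient is $p(X^\alpha)$, because this process belongs to $\Hc^2_0$. Let $I$ equal $J^\lambda(\cdot\,;0)$ on $\mathcal C$ and $+\infty$ elsewhere. It is proper, lower semicontinuous and strongly convex. So $I+\Phi$ has a unique minimizer, characterized by $-p(X^\alpha)\in\partial I(\alpha)$. This inclusion is the definition of an equilibrium.
\end{proof}

\begin{Lemma}\label{lem:mult}
Let $\mathcal C\in\{\Ac^-,\Ac^T\}$, $P\in\Hc^2_0$, and let $\lambda,\lambda'\in\Hc^2$ be nonnegative. Suppose that $\alpha\in\Ac$ minimizes
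\[
\beta\mapsto J(\beta;P)+\E\int_0^T\big(\lambda(S^\beta)^-+\lambda'(S^\beta-\Sm)^+\big)dt
\]
over $\mathcal C$. Then there is $k\in\Hc^2$ with $-\lambda\one_{\{S^\alpha=0\}}\le k\le\lambda'\one_{\{S^\alpha=\Sm\}}$ such that $\alpha$ minimizes $\beta\mapsto J(\beta;P)+\E\int_0^TkS^\beta dt$ over $\mathcal C$.
\end{Lemma}

\begin{proof}
As a function of the level, the penalty is convex, finite and continuous on $\Hc^2$. Its subgradients at $S^\alpha$ are the pointwise subgradients of its integrand, which are exactly the processes $k$ of the statement. The map $\beta\mapsto S^\beta$ is affine and continuous. The sum and chain rules for subdifferentials \cite[Chapter I, Section 5]{ET} therefore apply and give the claim.
\end{proof}

\begin{Lemma}\label{lem:weak}
A process $V\in\Hc^2$ is a submartingale on $[t_0,T]$ if and only if $\E\int_{t_0}^TV\dot\phi\,dt\le0$ for all $\phi\in\Tc_{t_0}$.
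\end{Lemma}

\begin{proof}
Assume the inequality. Let $s<t$ in $(t_0,T)$ be Lebesgue points of $u\mapsto V_u\in L^2(\Omega)$, and let $B\in\Fc_s$. Take $\dot\phi=\varepsilon^{-1}\one_B(\one_{(s,s+\varepsilon]}-\one_{(t,t+\varepsilon]})$. Letting $\varepsilon\to0$ gives $\E[\one_B(V_s-V_t)]\le0$.

Conversely, let $V$ be a submartingale and $\phi\in\Tc_{t_0}$. Extend $\phi$ by zero before $t_0$. Then
\[
\E\int_{t_0}^TV_t(\phi_t-\phi_{t-\varepsilon})\,dt=\int_{t_0}^{T-\varepsilon}\E[(V_t-V_{t+\varepsilon})\phi_t]\,dt+\E\int_{T-\varepsilon}^TV_t\phi_t\,dt .
\]
The first term on the right is nonpositive. Since $\phi_T=0$, we have $\|\phi\one_{[T-\varepsilon,T]}\|\le\varepsilon\|\dot\phi\|$. The second term is thus at most $\varepsilon\|V\one_{[T-\varepsilon,T]}\|\,\|\dot\phi\|=o(\varepsilon)$. Divide by $\varepsilon$, and use that $(\phi_t-\phi_{t-\varepsilon})/\varepsilon\to\dot\phi_t$ in $\Hc^2$.
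\end{proof}

\end{document}
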